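# Worst-Case Limits on the Number of Exactly Recoverable Communities in Balanced Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing (2026) proved that spectral clustering with the diagonal-deleted Gram matrix exactly recovers a growing number $K$ of communities in a bipartite network, and asked whether the permitted growth rate can be improved. We determine the best possible rate up to constants. Consider stochastic co-blockmodels with order $n$ nodes and $K$ communities of comparable size on each side, sparsity $\rho$, and a connectivity matrix whose singular values lie in a fixed, sufficiently wide, compact subinterval of $(0,\infty)$. In the worst case over this class, the algorithm recovers
$$K\asymp\min\{(\rho n)^{2/3},\ \rho n/\log n\}$$
communities and no more. The exponent $2/3$ is a limitation of the algorithm. We show that orienting the edges at random and using a spectral projector of the resulting non-symmetric matrix recovers $K\asymp\rho n/\log n$ communities throughout the class, which no estimator can improve. Both guarantees extend to the degree-corrected model with bounded degree heterogeneity.

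## 1. Introduction

A bipartite network records interactions between two kinds of nodes, such as customers and products. Community detection groups the nodes of each kind by how they connect to the other kind. The standard models for this task are the stochastic co-blockmodel (ScBM) and its degree-corrected version (DCScBM) of Rohe et al. (2016). We study exact recovery, in which every node must be classified correctly.

Exact recovery under ScBM has been studied by Zhou and Amini (2020), Ndaoud et al. (2022), Braun and Tyagi (2023) and Braun (2024). The last three works use the diagonal-deleted Gram matrix of Florescu and Perkins (2016).

Much less is known when the number $K$ of communities grows. For planted partitions, see Chen and Xu (2016) and Mao and Zhang (2023). For general connectivity matrices, the projection algorithms of McSherry (2001) and Vu (2018) are analyzed through the largest edge variance. When the singular values of the connectivity matrix are of constant order, this leads to a worst-case requirement of at least $\rho n\gtrsim K^2$. Lei (2019) obtained $\rho n\gtrsim K^3\log n$ for Laplacian spectral clustering in a balanced undirected model. Liu et al. (2026) allow general degree heterogeneity, but require the squared signal strength to exceed the maximum expected degree by a factor $K\log n$. The smoothing method of Aalipur and Qin (2026) requires polynomially large degrees.

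Qing (2026) used the perturbation theory of Cai et al. (2021) to analyze Spectral Co-clustering with Diagonal Deletion (SCDD) and its row-normalized version (NSCDD). For balanced networks, that paper states the rate $K=o(\sqrt{\rho n/\log n})$ and asks whether it can be improved. The rate is derived assuming that both the condition number and an incoherence parameter are bounded. However, these two assumptions together force $K$ to be bounded (Lemma 1). When the singular values of the connectivity matrix are of constant order, Qing's general theorems allow at most $K=o((\rho n/\log n)^{1/3})$.

In this paper, we answer the question with matching upper and lower bounds. The table shows the worst-case number of recoverable communities for balanced networks whose connectivity matrix has singular values of constant order.

| Method | Number of communities | Status |
|---|---|---|
| SCDD, conditions of Qing (2026) | at most $(\rho n/\log n)^{1/3}$ | sufficient conditions only |
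| SCDD and NSCDD | $\min\{(\rho n)^{2/3},\ \rho n/\log n\}$ | sharp up to constants |
| Oriented spectral co-clustering | $\rho n/\log n$ | optimal among all estimators, up to constants |

The exponent $2/3$ arises because a nonnegative $K\times K$ matrix of bounded norm can have a column sum of order $\sqrt K$. The nodes of such a hub community produce spurious eigenvalues, a familiar effect of high degrees (Mihail and Papadimitriou, 2002). We show that, above logarithmic degrees, this is the only obstruction for SCDD. We also show that it disappears when no edge can be traversed in both directions.

The use of asymmetry to suppress noise eigenvalues is due to Chen et al. (2021) and Bordenave et al. (2023). Coste and Stephan (2021) used it for partial recovery in directed block models of bounded or subpolynomial rank. Our contribution on this side is an entrywise bound for the whole spectral projector, valid for ranks up to order $n/\log n$ and free of the maximum degree. The proof combines a cumulant expansion with the graph-sum inequality of Bai and Silverstein (2010) and Mingo and Speicher (2012). Expanding in powers of the noise, with a moment order inversely proportional to the power, follows Erdős et al. (2013) and Eldridge et al. (2018).

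Section 2 determines the limit of SCDD under ScBM. Section 3 treats DCScBM and presents the oriented algorithm. Section 4 concludes, and the appendices contain all proofs.

**Notation.** For a matrix $M$, we write $\|M\|$, $\|M\|_F$, $\|M\|_{\max}$ and $\|M\|_{2,\infty}$ for its spectral norm, Frobenius norm, largest absolute entry and largest row norm. Its largest absolute row or column sum is $r(M)$, and its $k$-th singular value is $\sigma_k(M)$. The matrix $\operatorname{diag}(M)$ keeps only the diagonal of $M$. Unless stated otherwise, constants $c,C$ and those in $O(\cdot)$ depend only on the balance parameter $\gamma$ defined below, and may change from line to line.

## 2. Stochastic Co-Blockmodels

### 2.1 Model and Algorithm

**Definition 1.** An ScBM has $n_y$ row nodes with labels $y_i\in[K]$, $n_z$ column nodes with labels $z_j\in[K]$, an invertible matrix $B\in[0,1]^{K\times K}$, and a sparsity parameter $\rho\in(0,1]$. The entries of the adjacency matrix $A$ are independent, with
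$$A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij}),\qquad \Omega_{ij}=\rho B_{y_iz_j}.$$
Let $m$ be the largest of the $2K$ community sizes. The model is *$\gamma$-balanced* if every community has at least $m/\gamma$ nodes.

We assume $K,m\ge2$, and put $n=Km$, $N=n_y+n_z$, $\sigma_B=\sigma_K(B)$ and $\kappa_B=\|B\|/\sigma_B$. Our conditions are stated through the signal-to-noise ratio
$$\mathsf S:=\frac{\rho n}{K}\cdot\frac{\sigma_B^2}{\|B\|}.$$
If the singular values of $B$ are of constant order, then $\mathsf S\asymp\rho n/K$.

**Algorithm 1 (SCDD; Qing, 2026).**

1. Form $G=AA^\top-\operatorname{diag}(AA^\top)$.
2. Let $\widehat U\in\mathbb R^{n_y\times K}$ contain $K$ leading orthonormal eigenvectors of $G$.
3. Return a partition of the rows of $\widehat U$ into $K$ groups that minimizes the $k$-means objective.

Columns are clustered in the same way, using $A^\top$. Our results hold whether eigenvalues are ordered by value or by absolute value.

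The conditions of Qing (2026) involve an incoherence parameter $\mu\ge\mu_0:=n_yn_z\|\Omega\|_{\max}^2/\|\Omega\|_F^2$. Because $\Omega$ is nonnegative, this parameter is tied to $K$.

**Lemma 1.** *Under a $\gamma$-balanced ScBM, $\mu_0\kappa_B^2\ge K/\gamma^2$.*

Thus the assumptions $\mu=O(1)$ and $\kappa_B=O(1)$ in Corollary 2 of that paper imply $K=O(1)$. Its Theorem 1 is unaffected, but its condition (9) implies $\rho n\sigma_B^2\gg\kappa_B^4K^3\log N$.

### 2.2 Lower Bound and Exact Recovery Guarantee

Let $K\ge11$, $J=K-3$ and $\sqrt{2/J}\le h\le1/2$. Define
$$B_h=\begin{pmatrix}0&h\mathbf 1_J^\top&0\\ h\mathbf 1_J&I_J&0\\ 0&0&\tfrac18I_2\end{pmatrix}.$$
On each side, we call the first community the *hub*, the next $J$ communities *ordinary*, and the last two *weak*. The eigenvalues of $B_h$ are $1/8$, $1$ and $(1\pm\sqrt{1+4h^2J})/2$. Hence
$$\sigma_{B_h}=\tfrac18,\qquad h\sqrt J\le\|B_h\|\le1+h\sqrt J,\qquad r(B_h)=hJ.$$
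For $h=\sqrt{2/J}$, all singular values lie in $[1/8,2]$, while $r(B_h)=\sqrt{2(K-3)}$.

**Theorem 1.** *There is an absolute constant $C_1\ge13$ with the following property. Consider the ScBM with $B=B_h$ and all communities of size $m$, and suppose that*
$$C_1\log N\le\frac{\rho n}{K}\le r(B_h).\tag{1}$$
*Then, with probability $1-O(1/\log N)$, every row of $\widehat U$ that belongs to a weak community is zero, and SCDD does not recover the row partition.*

The upper bound in (1) is equivalent to $\mathsf S\le r(B)/(64\|B\|)$. The next theorem shows that a constant multiple of this ratio suffices for every $B$, once $\mathsf S$ is at least of order $\log N$.

**Theorem 2.** *Under a $\gamma$-balanced ScBM, suppose that*
$$\mathsf S\ge C\Big(\frac{r(B)}{\|B\|}+\log N\Big)\tag{2}$$
*for a sufficiently large $C=C(\gamma)$. Then SCDD recovers the row and column partitions exactly with probability $1-O(N^{-10})$. In particular, since $r(B)\le\sqrt K\|B\|$, it suffices that $\mathsf S\ge C(\sqrt K+\log N)$.*

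**Remark 1.** As $h$ varies, the condition number of $B_h$ takes every order from $1$ to $\sqrt K$, while $r(B_h)/\|B_h\|\asymp\sqrt K$. So, for $K\ge C_1^2\log^2N$, the term $\sqrt K$ is necessary throughout this range of condition numbers.

The logarithmic term is needed by every estimator, by the classical argument based on isolated nodes.

**Lemma 2.** *Let all communities have size $m$, with the row labels assigned uniformly at random. Let $B=bI_K$, where $0<b\le1/2$ and $\rho mb\le\frac14\log n$. Then every estimator recovers the row partition with probability $o(1)$ as $n\to\infty$.*

### 2.3 Implications in the Well-Conditioned Regime

Fix constants $0<c_0\le1/(8C_1)$ and $C_0\ge2$. Let $\mathcal B_K$ be the set of matrices in $[0,1]^{K\times K}$ whose singular values all lie in $[c_0,C_0]$, and put
$$K_\star=\min\Big\{(\rho n)^{2/3},\ \frac{\rho n}{\log N}\Big\}.$$

**Corollary 1.** *There is a constant $c=c(\gamma,c_0,C_0)>0$ such that the following hold.*

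*(i) If $K\le cK_\star$, then under every $\gamma$-balanced ScBM with $B\in\mathcal B_K$, SCDD achieves exact recovery with probability $1-O(N^{-10})$.*

*(ii) If $K\ge K_\star$, then for some $B\in\mathcal B_K$, with equal community sizes and uniformly random row labels, SCDD fails with probability $1-o(1)$.*

In dense networks, the worst-case limit of SCDD is therefore $K\asymp n^{2/3}$, with no logarithmic factor.

## 3. Degree-Corrected Stochastic Co-Blockmodels

### 3.1 Model and Algorithm

**Definition 2.** A *$\gamma$-balanced DCScBM* is defined as a $\gamma$-balanced ScBM, except that each node $u$ has a parameter $\theta_u\in[\sqrt\rho/\gamma,\sqrt\rho]$ and
$$\Omega_{ij}=\theta_i\theta_jB_{y_iz_j}.$$

ScBM is the case $\theta_u\equiv\sqrt\rho$. The algorithm NSCDD scales each row of $\widehat U$ to unit length before the $k$-means step. We leave zero rows unchanged.

To pass the limit $K_\star$, we split each side at random into two halves and direct all edges around a four-cycle of halves. We call the procedure *Oriented Spectral Co-clustering* (OSC). Its only inputs are $A$ and $K$.

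**Algorithm 2 (OSC).**

1. Give each of the $N$ nodes an independent fair bit $\xi_u$.
2. Form an $N\times N$ matrix $\vec A$ as follows. For each row node $i$ and column node $j$, set
$$\vec A_{ij}=A_{ij}\mathbf 1\{\xi_i=\xi_j\},\qquad \vec A_{ji}=A_{ij}\mathbf 1\{\xi_i\ne\xi_j\}.$$
All other entries are zero.
3. Compute the spectral projector $\widehat\Pi$ of $\vec A$ for its $4K$ eigenvalues of largest modulus. This is the projector onto their generalized eigenspace, along the generalized eigenspace of the remaining eigenvalues.
4. Link nodes $u$ and $v$ if $\widehat\Pi_{uv}\widehat\Pi_{vu}>\frac12\widehat\Pi_{uu}\widehat\Pi_{vv}$.
5. Repeat Steps 1–4 once with fresh bits. Return the connected components formed by the links of both rounds.

If a tie makes Step 3 ambiguous, the output is arbitrary. The main cost is two non-symmetric eigenproblems of size $N$.

### 3.2 Theoretical Guarantees

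Row normalization handles the degree parameters, but does not change the limit $K_\star$.

**Theorem 3.** *Theorem 2 and Corollary 1(i) hold for NSCDD under a $\gamma$-balanced DCScBM. Theorem 1 and Corollary 1(ii) also hold for NSCDD.*

For OSC, the term $r(B)/\|B\|$ disappears from (2).

**Theorem 4.** *Under a $\gamma$-balanced DCScBM, suppose that*
$$\mathsf S\ge C\log N\tag{3}$$
*for a sufficiently large $C=C(\gamma)$. Then OSC recovers the row and column partitions exactly with probability $1-O(N^{-10})$.*

Theorem 4 places no further restriction on $K$, $\kappa_B$, the incoherence or the maximum degree.

**Remark 2.** Theorems 2 and 4 rest on the same moment bound (Lemma 4), which sums over closed walks. The maximum degree enters only through the bridges of the graph traced by a walk. A closed walk crosses each bridge in both directions, so there are no bridges once the edges are oriented.

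**Corollary 2.** *There is a constant $c=c(\gamma,c_0,C_0)>0$ such that the following hold.*

*(i) If $K\le c\rho n/\log N$, then under every $\gamma$-balanced DCScBM with $B\in\mathcal B_K$, OSC achieves exact recovery with probability $1-O(N^{-10})$.*

*(ii) If $K\ge\rho n/\log N$, then for some ScBM with $B\in\mathcal B_K$, equal community sizes and uniformly random row labels, every estimator fails with probability $1-o(1)$.*

## 4. Conclusion

For balanced co-blockmodels with connectivity matrices in $\mathcal B_K$, spectral clustering with diagonal deletion needs $\rho n\asymp K^{3/2}+K\log N$ in the worst case. The statistical limit is $\rho n\asymp K\log N$, and an oriented spectral algorithm attains it.

Several questions remain. We have not optimized constants, and we do not treat the case $n_z\gg n_y$. The example in Theorem 1 is disconnected, which is what makes the lost rows vanish exactly. It concerns SCDD and NSCDD, and we do not know the worst-case limit of methods that first normalize or trim by degree. We also do not claim that (3) is optimal when $\kappa_B$ is unbounded.

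## Appendix A. Technical proofs under ScBM

Throughout the appendices, let
$$L=\lceil\log N\rceil,\qquad s=\rho m\sigma_B,\qquad\lambda=\rho m\|B\|,\qquad d=\rho m\,r(B),$$
so that $\mathsf S=s^2/\lambda$. The proofs of Theorems 2 and 4 use the terminology and lemmas of Appendix C.

### A.1 Proof of Lemma 1

Since $\Omega$ is nonnegative,
$$\sigma_1(\Omega)\ge\frac{\sum_{i,j}\Omega_{ij}}{\sqrt{n_yn_z}}\ge\frac{\|\Omega\|_F^2}{\|\Omega\|_{\max}\sqrt{n_yn_z}}=\frac{\|\Omega\|_F}{\sqrt{\mu_0}}\ge\sqrt{\frac K{\mu_0}}\,\sigma_K(\Omega).$$
The claim follows from $\sigma_1(\Omega)\le\lambda$ and $\sigma_K(\Omega)\ge s/\gamma$. ∎

### A.2 Proof of Theorem 1

Put $a=\rho m$, so that $m\ge a\ge C_1\log N$. For $C_1$ large, Chernoff's inequality shows that the following hold with probability $1-O(N^{-10})$:

- every ordinary row has at least $0.9a$ neighbors in the column community with the same index;
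- every ordinary row has degree at most $3a$;
- every weak row and weak column has degree at most $a/4$.

Weak rows share no neighbor with other rows. Hence $G=G_1\oplus G_2$, where $G_2$ is indexed by the weak rows. Bounding the norm by the largest row sum gives
$$\|G_2\|\le a^2/16.\tag{4}$$
We show that $G_1$ has $K$ eigenvalues above this level, although it covers only $K-2$ communities.

Let $A_*$ consist of the $Jm$ ordinary rows of $A$. Define an $n_z\times K$ matrix $T$ with orthonormal columns as follows. Its first $J$ columns are the normalized indicators of the ordinary column communities. Its last three columns are $(e_j-e_{j'})/\sqrt2$, for three disjoint pairs of hub columns. Write $A_*T=[H,H']$ accordingly.

The columns of $H$ have disjoint supports and squared norms at least $0.81a^2$. The matrix $H'$ is independent of $H$. Its entries are independent, centered and bounded by $1$, with variance $v=\rho h(1-\rho h)\ge\rho h/2$. By (1),
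$$\nu:=Jmv\ge ahJ/2\ge a^2/2.$$
Let $P_H$ be the orthogonal projector onto the column space of $H$. Then
$$\mathbb E\|H'^\top H'-\nu I_3\|_F^2\le9\nu,\qquad\mathbb E\|P_HH'\|_F^2\le3Jv=3\nu/m.$$
By Markov's inequality, with probability $1-O(1/\nu+1/m)=1-O(1/\log N)$,
$$\sigma_3(H')^2\ge0.9\nu\qquad\text{and}\qquad\|P_HH'\|^2\le0.1\nu.$$

On these events, $|\langle Hx,H'x'\rangle|\le\frac13\|Hx\|\|H'x'\|$ for all $x,x'$. Therefore
$$\|Hx+H'x'\|^2\ge\tfrac23\big(\|Hx\|^2+\|H'x'\|^2\big)\ge0.3a^2\big(\|x\|^2+\|x'\|^2\big),$$
so $\sigma_K(A_*)^2\ge0.3a^2$. Deleting the diagonal of $A_*A_*^\top$ lowers its eigenvalues by at most $3a$ and gives a principal submatrix of $G_1$. By interlacing, the $K$-th largest eigenvalue of $G_1$ is at least $0.3a^2-3a>a^2/16$. In view of (4), each of the $K$ leading eigenvectors of $G$ vanishes on the weak rows.

Since $\widehat U$ has rank $K$, its rows cannot be constant on each of the other $K-2$ communities. Splitting a suitable one of these communities strictly lowers the $k$-means objective, while merging the two weak communities costs nothing. So the true partition is not a minimizer. ∎

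### A.3 Proof of Theorem 2

We prove the eigenvector bound under DCScBM, so that it also serves for Theorem 3.

For a set $c$ of nodes, let $\theta_c$ be the vector equal to $\theta$ on $c$ and zero elsewhere. Let $U$ and $V$ have columns $\theta_c/\|\theta_c\|$, where $c$ ranges over the row and column communities, respectively. They are orthonormal bases of the column and row spaces of $\Omega$. Since $\|\theta_c\|^2\ge\rho m/\gamma^3$, we have $\sigma_K(\Omega)\ge s/\gamma^3$. The squared nonzero entries of $U$ and $V$ lie in $[1/(\gamma^2m),\gamma^3/m]$.

Put $R^2=d+\lambda L+L^2$ and $\delta=R/s$. Condition (2) reads $s^2\ge C(d+\lambda\log N)$. As $\lambda\ge s$, it also gives $s\ge C\log N$. Thus $\delta$ is smaller than any prescribed constant once the constant in (2) is large.

**Step 1: noise bounds.** Let $E=A-\Omega$ and $D=\operatorname{diag}(AA^\top)$. Define
$$Q=EE^\top-\operatorname{diag}(EE^\top)-\operatorname{diag}(\Omega\Omega^\top),\qquad \widetilde Q=EE^\top-D=Q-2\operatorname{diag}(E\Omega^\top).$$
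We apply the symmetric case of Lemma 4 to $W=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}$, with the $2K$ communities as cells. All bounds in this step hold simultaneously with probability $1-O(N^{-10})$.

Applying Lemma 4 and (11) to the word $W^L$ gives $\|W\|^L\le N(CR)^L$, and hence $\|E\|\le CR$. Also, $\|\operatorname{diag}(\Omega\Omega^\top)\|\le d\le R^2$. Since $\Omega_{ij}\le\lambda/m$ and $\sum_j\Omega_{ij}^3\le d\lambda/m$, Bernstein's inequality gives
$$\|\widetilde Q-Q\|\le C\big(\sqrt{d\lambda L/m}+\lambda L/m\big)\le CR^2/\sqrt m.\tag{5}$$
It follows that $Q$, $\widetilde Q$ and $D$ have norm at most $CR^2$.

Let $\Pi=UU^\top\oplus VV^\top$ and
$$\mathcal Q=W^2-\operatorname{diag}(W^2)-\big(\operatorname{diag}(\Omega\Omega^\top)\oplus0\big).$$
The matrix $\Pi/\gamma^3$ is flat. For a row node $i$,
$$\|e_i^\top Q^kU\|^2=(\mathcal Q^k\Pi\mathcal Q^k)_{ii},\qquad\|e_i^\top Q^kEV\|^2=(\mathcal Q^kW\Pi W\mathcal Q^k)_{ii}.$$
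Take $\ell=4k$ for the first expression and $\ell=4k+2$ for the second, and expand each into $9^k$ terms. A term with $j$ factors $\operatorname{diag}(\Omega\Omega^\top)\oplus0$ is $\gamma^3R^{2j}$ times a word of degree $\ell-2j$ that contains a flat letter. For $1\le\ell\le4L$, Lemma 4, Minkowski's inequality and (11) bound the whole expression by $(CR)^\ell/m$.

By (5) and telescoping, $\|\widetilde Q^k-Q^k\|\le(CR)^{2k}/\sqrt m$. We conclude that
$$\|\widetilde Q^kU\|_{2,\infty}\le\frac{(CR)^{2k}}{\sqrt m}\quad(1\le k<L),\qquad\|\widetilde Q^kEV\|_{2,\infty}\le\frac{(CR)^{2k+1}}{\sqrt m}\quad(0\le k<L).\tag{6}$$

**Step 2: eigenvectors.** By Weyl's inequality, $G=AA^\top-D$ has $K$ eigenvalues of size at least $cs^2$, and its other eigenvalues have modulus at most $CR^2$. Write $G\widehat U=\widehat U\widehat\Lambda$. Since $G=\Omega A^\top+E\Omega^\top+\widetilde Q$,
$$\widehat U=UM_1+EVM_2+\widetilde Q\widehat U\widehat\Lambda^{-1},\tag{7}$$
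where $M_1,M_2$ are defined by $UM_1=\Omega A^\top\widehat U\widehat\Lambda^{-1}$ and $VM_2=\Omega^\top\widehat U\widehat\Lambda^{-1}$. We have
$$\|A^\top\widehat U\widehat\Lambda^{-1}\|^2=\|\widehat\Lambda^{-1}+\widehat\Lambda^{-1}\widehat U^\top D\widehat U\widehat\Lambda^{-1}\|\le C/s^2,$$
so $\|M_2\|\le C/s+C\|E\|/s^2\le C/s$. Equation (7) now gives $\|\widehat U-UM_1\|\le C\delta$. The singular values of $M_1$ are therefore within $C\delta$ of $1$, and $\|M_1-O\|\le C\delta$ for some orthogonal matrix $O$.

Iterating (7) yields
$$\widehat U-UM_1=\sum_{k=1}^{L-1}\widetilde Q^kUM_1\widehat\Lambda^{-k}+\sum_{k=0}^{L-1}\widetilde Q^kEVM_2\widehat\Lambda^{-k}+\widetilde Q^L\widehat U\widehat\Lambda^{-L}.$$
By (6), each row of the right side has norm at most $m^{-1/2}\sum_{j\ge1}(C\delta)^j+(C\delta)^{2L}$. For small $\delta$, the last term is at most $C\delta/N$. Hence
$$\|\widehat U-UO\|_{2,\infty}\le C\delta/\sqrt m.\tag{8}$$

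**Step 3: clustering.** Under ScBM, the rows of $UO$ are constant on communities, and rows from different communities are at distance at least $\sqrt{2/m}$. By (8) and Lemma 5, $k$-means returns the true row partition. The columns are handled by transposing $A$. ∎

### A.4 Proof of Lemma 2

The rows are isolated independently, each with probability $(1-\rho b)^m\ge e^{-2\rho mb}\ge n^{-1/2}$. Divide the communities into the first $\lfloor K/2\rfloor$ and the rest. Each group has at least $n/3$ rows. With probability $1-o(1)$, each therefore contains at least $\sqrt n/6$ isolated rows.

Exchanging the labels of two isolated rows preserves the likelihood. Fix an isolated row of the first group, and exchange it with any one isolated row of the second. Since $m\ge2$, different choices give different partitions, each with the same posterior probability as the true one. On this event, the true partition has posterior probability at most $6/\sqrt n$. So any estimator succeeds with probability at most $6/\sqrt n+o(1)$. ∎

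### A.5 Proof of Corollary 1

Let $a=\rho n/K$. For $B\in\mathcal B_K$ we have $\mathsf S\ge ac_0^2/C_0$. If $K\le cK_\star$, then $a\ge\max\{c^{-3/2}\sqrt K,\ c^{-1}\log N\}$, and Theorem 2 gives (i).

If $K\ge K_\star$, then $a\le\max\{\sqrt K,\log N\}$. When $a\le C_1\log N$, take $B=c_0I_K$. Then $ac_0\le\frac18\log(2n)\le\frac14\log n$, and Lemma 2 applies. Otherwise $C_1\log N<a\le\sqrt K$. This gives $K\ge11$ and $a\le\sqrt{2(K-3)}$, so Theorem 1 applies with $h=\sqrt{2/J}$. ∎

## Appendix B. Technical proofs under DCScBM

### B.1 Proof of Theorem 3

Each row of $UO$ has norm at least $1/(\gamma\sqrt m)$. After normalization, it equals the row of $O$ indexed by its community. By (8), the normalized rows of $\widehat U$ lie within $C\delta$ of these $K$ vectors, whose pairwise distances are $\sqrt2$. Lemma 5 gives exact recovery.

In the setting of Theorem 1, row normalization preserves both the rank of $\widehat U$ and its zero rows. So the last paragraph of Appendix A.2 applies to NSCDD. The proof of Corollary 1 is unchanged. ∎

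### B.2 Proof of Theorem 4

**Step 1: the random splits.** Since the entries of $B$ lie in $[0,1]$,
$$\sigma_B^2\le\|B\|_F^2/K\le\mathbf 1^\top B\mathbf 1/K\le\|B\|.$$
Thus $m\ge\mathsf S\ge C\log N$. Each node receives two bits, one in each round. By Chernoff's inequality, with probability $1-O(N^{-10})$, each of the four bit patterns occurs on at least one eighth of every community. We condition on such bits, which are independent of $A$.

Fix one round. Its bits divide the communities into $4K$ *cells*, with sizes in $[m/(4\gamma),m]$. It suffices to show that this round links exactly the pairs of nodes in a common cell. Indeed, for any $u,v$ in one community, that community contains a node that shares its first bit with $u$ and its second bit with $v$.

**Step 2: the population matrix.** The entries of $\vec A$ are independent, because each $A_{ij}$ appears only once. Write $\vec A=P+W$, where $P=\mathbb E\vec A$.

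Let $U\in\mathbb R^{N\times4K}$ have columns $\theta_c/\|\theta_c\|$, where $c$ ranges over the cells, and put $\Pi=UU^\top$. The squared nonzero entries of $U$ lie in $[1/(\gamma^2m),4\gamma^3/m]$. Order the cells as rows with bit $0$, columns with bit $0$, rows with bit $1$, and columns with bit $1$. Then $P=U\Lambda U^\top$, where
$$\Lambda=\Theta\vec B\Theta,\qquad\vec B=\begin{pmatrix}0&B&0&0\\0&0&B^\top&0\\0&0&0&B\\B^\top&0&0&0\end{pmatrix},$$
and $\Theta$ is diagonal with entries $\|\theta_c\|$.

Up to multiplicity, $\vec B$ has the same singular values as $B$. Hence $\|\Lambda^{-1}\|\le1/s_0$, where $s_0=s/(4\gamma^3)$. Also, every slice of $P$ has norm at most $\lambda/m$. The independent case of Lemma 4 applies with $R^2=\lambda L+L^2$. As in Appendix A.3, condition (3) makes $R/s$ smaller than any prescribed constant.

For complex $\zeta$ with $|\zeta|<s_0$, define the analytic matrix function
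$$F(\zeta)=-U(I-\zeta\Lambda^{-1})^{-1}U^\top.$$
Then $F(0)=-\Pi$, and $(\zeta I-P)^{-1}=\zeta^{-1}(I+F(\zeta))$ for $\zeta\ne0$. If $|\zeta|\le s_0/2$, then $\|(I-\zeta\Lambda^{-1})^{-1}\|\le2$, so $\|F(\zeta)\|\le2$ and $F(\zeta)/(8\gamma^3)$ is flat.

**Step 3: bounds on a circle.** Let $\mathcal C$ be the circle $|\zeta|=t_0:=s_0/4$, and put
$$H_k(\zeta)=\big((I+F(\zeta))W\big)^k,\qquad T_k(\zeta)=H_k(\zeta)(I+F(\zeta))-W^k.$$
For $|\zeta|\le s_0/2$, each of these is a sum of at most $2^{k+1}$ words of degree $k$, with coefficients at most $(8\gamma^3)^{k+1}$. Every word in $T_k$ contains a flat letter.

By Cauchy's formula, the maximum modulus of an entry on $\mathcal C$ is at most twice its mean modulus on the circle $|\zeta|=s_0/2$. Apply Lemma 4 with $\ell=k$, then Minkowski's inequality to this mean, and then (11). With probability $1-O(N^{-10})$, for all $1\le k\le L$ and $\zeta\in\mathcal C$,
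$$t_0^{-k}\|H_k(\zeta)\|_{\max}\le\varepsilon^k,\qquad t_0^{-k}\|T_k(\zeta)\|_{\max}\le\varepsilon^k/m,\tag{9}$$
where $\varepsilon=CR/s$. We may assume that $\varepsilon\le1/(200\gamma^2)$, and so $e\varepsilon\le e^{-2}$.

For arbitrary $k\ge1$, write $H_k$ as a product of at most $1+k/L$ factors $H_j$ with $j\le L$. Since $\|H_j\|\le N\|H_j\|_{\max}$ and $N\le e^L$,
$$t_0^{-k}\|H_k(\zeta)\|\le N(e\varepsilon)^k\qquad(\zeta\in\mathcal C).\tag{10}$$

**Step 4: the projector.** By (10), the spectral radius of $\zeta^{-1}(I+F(\zeta))W$ is less than $1$ on $\mathcal C$. So $\zeta I-P-tW$ is invertible for all $\zeta\in\mathcal C$ and $t\in[0,1]$. The matrix $P$ has exactly $4K$ eigenvalues outside $\mathcal C$, and by continuity so does $\vec A$. Consequently,
$$I-\widehat\Pi=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(\zeta I-\vec A)^{-1}\,d\zeta=\sum_{k\ge0}\frac1{2\pi\mathrm i}\oint_{\mathcal C}\zeta^{-k-1}H_k(\zeta)(I+F(\zeta))\,d\zeta.$$

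The term $k=0$ equals $I+F(0)=I-\Pi$. For $k\ge1$, the integral of $\zeta^{-k-1}W^k$ vanishes, so $H_k(I+F)$ may be replaced by $T_k$. We make this replacement and use (9) for $k\le L$, and we use (10) for $k>L$. This gives
$$\|\widehat\Pi-\Pi\|_{\max}\le\frac1m\sum_{k=1}^L\varepsilon^k+3N\sum_{k>L}(e\varepsilon)^k\le\frac{2\varepsilon}m+\frac{6e\varepsilon}N\le\frac{0.1}{\gamma^2m}.$$

The matrix $\widehat\Pi$ is real, because $\vec A$ is real and $\mathcal C$ is invariant under conjugation. Every nonzero entry of $\Pi$ is at least $1/(\gamma^2m)$. If $u$ and $v$ share a cell, then $\Pi_{uv}\Pi_{vu}=\Pi_{uu}\Pi_{vv}$, and therefore
$$\frac{\widehat\Pi_{uv}\widehat\Pi_{vu}}{\widehat\Pi_{uu}\widehat\Pi_{vv}}\ge\Big(\frac{0.9}{1.1}\Big)^2>\frac12.$$
Otherwise $\Pi_{uv}=\Pi_{vu}=0$, and this ratio is at most $(0.1/0.9)^2$. So the round links exactly the pairs in a common cell. ∎

### B.3 Proof of Corollary 2

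Part (i) follows from Theorem 4 and $\mathsf S\ge c_0^2\rho n/(C_0K)$. Part (ii) follows from Lemma 2 with $B=c_0I_K$, as in Appendix A.5. ∎

## Appendix C. Auxiliary lemmas

### C.1 Graph sums

Let $\Gamma$ be a finite connected multigraph, with loops allowed and with a root $o$. Each vertex has a finite index set, and each edge $e=(v,w)$ carries a complex matrix $T_e$ of matching size. The *graph sum* is
$$\sum\prod_{e=(v,w)}(T_e)_{i_vi_w},$$
where the index $i_o$ is fixed and all other indices are summed. A *bridge* is an edge whose removal disconnects $\Gamma$, ignoring directions.

The next lemma is a rooted form of the bounds of Bai and Silverstein (2010) and Mingo and Speicher (2012). We include a proof, which follows the latter paper in the bridgeless case.

**Lemma 3.** *The graph sum has modulus at most*
$$\prod_{e\text{ not a bridge}}\|T_e\|\prod_{e\text{ a bridge}}r(T_e).$$

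*Proof.* Suppose first that there are no bridges. Two operations preserve the sum and the product of norms: reversing an edge while transposing its matrix, and splitting a vertex into two copies joined by an identity matrix. We use them to make the graph acyclic, with a single source and a single sink, both copies of $o$.

Start with an identity edge $o^-\to o^+$. A connected bridgeless graph is built from its root by adding ears, which are paths with new interior vertices and with existing, possibly equal, ends. If the ends of an ear are distinct, direct it according to a topological order of the current graph. If both ends are $v$, split $v$ into $v^-\to v^+$, give the incoming edges to $v^-$ and the outgoing edges to $v^+$, and direct the ear from $v^-$ to $v^+$. Both steps preserve the required form.

Now evaluate the sum in topological order, on the tensor product of the spaces of the edges that cross the current cut. A vertex with $p\ge1$ incoming and $q\ge1$ outgoing edges acts by $\sum_ie_i^{\otimes q}(e_i^{\otimes p})^\top$, which has norm $1$. An edge acts by an operator of norm $\|T_e\|$. The source and the sink supply unit vectors. This proves the bridgeless case.

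In general, choose a bridge $e$ whose side away from the root contains no bridge. Let $v$ be its near end and $w$ its far end. Summing over the far side with $i_w$ fixed gives a function of $i_w$ bounded by the product of the norms on that side. Summing over $i_w$ then gives a function of $i_v$ bounded by $r(T_e)$ times this product. Replace the bridge and its far side by a loop at $v$ that carries this function as a diagonal matrix, and use induction on the number of bridges. ∎

### C.2 Moments of matrix words

Partition the $N$ nodes into *cells* of size at most $m$, and give the nodes of each cell distinct *positions* in $[m]$. For an $N\times N$ matrix $T$ and $\alpha,\beta\in[m]$, the *slice* $T^{\alpha\beta}$ is a matrix indexed by cells. Its $(c,c')$ entry is $T_{uv}$, where $u$ has position $\alpha$ in $c$ and $v$ has position $\beta$ in $c'$. The entry is zero if either node does not exist. We call $T$ *flat* if all its slices have spectral norm at most $1/m$.

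Let $X$ have Bernoulli entries with mean matrix $P$, and put $W=X-P$. Assume that all slices of $P$ have norm at most $\lambda/m$. We consider two cases.

- **Independent case.** All entries of $X$ are independent. Put $R^2=\lambda L+L^2$.
- **Symmetric case.** The matrix $X$ is symmetric with zero diagonal, its entries above the diagonal are independent, and $r(P^{\alpha\beta})\le d/m$ for all $\alpha,\beta$. Put $R^2=d+\lambda L+L^2$.

A *word* is a product of *letters*. The letters are $W$, of degree $1$; $\operatorname{diag}(W^2)$, of degree $2$; deterministic diagonal matrices of norm at most $1$, of degree $0$; and deterministic complex flat matrices, of degree $0$. The degree of a word is the sum of the degrees of its letters.

For $1\le\ell\le4L$, put $p=\lceil L/\ell\rceil$ and $\|\eta\|_{(\ell)}=(\mathbb E|\eta|^{2p})^{1/(2p)}$. Markov's inequality gives
$$\mathbb P\big(|\eta|>e^{8\ell}\|\eta\|_{(\ell)}\big)\le N^{-16}.\tag{11}$$

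**Lemma 4.** *Let $1\le\ell\le4L$, and let $w$ be a word of degree $k\le\ell$. In both cases, for all nodes $u$ and $v$,*
$$\|w_{uv}\|_{(\ell)}\le(600R)^k.$$
*If $w$ contains a flat letter, the bound improves to $(600R)^k/m$.*

*Proof.* Let $f$ be the number of flat letters. Products of flat matrices, with or without diagonal letters, are flat, so the case $k=0$ is immediate. Assume $k\ge1$, and put $M=2pk\le10L$ and $R_*=10R$. Then $R_*^2\ge\lambda M+M^2$. In the symmetric case we also have $R_*^2\ge d+M^2$.

**Step 1: expansion into graph sums.** Write $|w_{uv}|^{2p}$ as a product of $2p$ copies of $w_{uv}$, half of them conjugated. Represent each copy by a walk from a vertex $\mathsf u$, with index fixed at $u$, to a vertex $\mathsf v$, with index fixed at $v$. All other vertices carry summation indices. A flat letter or a letter $W$ is one step, a diagonal letter is a loop, and $\operatorname{diag}(W^2)$ consists of two $W$-steps that return to their starting vertex. There are $M$ steps of type $W$ in total.

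By the moment–cumulant formula, the expectation is a sum over partitions $\pi$ of these $M$ steps. Since $W$ is centered, only partitions without singletons contribute.

In the independent case, the cumulant of a block vanishes unless all its steps use the same ordered pair of nodes. We therefore glue these steps, with their directions aligned, into one edge. In the symmetric case, the steps must use the same unordered pair of distinct nodes. We then also sum over their relative directions, which gives at most $2^M$ choices in all.

A glued edge from a block of size $b$ carries the matrix of $b$-th cumulants of the entries of $X$. The $b$-th cumulant of a $\mathrm{Bernoulli}(x)$ variable is
$$\sum_\tau(-1)^{|\tau|-1}(|\tau|-1)!\,x^{|\tau|},$$
where $\tau$ ranges over the partitions of $[b]$. Its modulus is at most $2^bb!\,x$, because $[b]$ has at most $2^bb!$ ordered partitions. So the matrix on the glued edge is bounded entrywise in modulus by $2^bb!\,P$.

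Each term is now an unrestricted graph sum. In particular, distinct vertices are not required to have distinct indices.

**Step 2: bounding one term.** Specify each summation index by its position and its cell. We first count the choices of positions.

Removing the flat steps cuts each of the $2p$ walks into $f+1$ connected pieces. The first piece contains $\mathsf u$ and the last contains $\mathsf v$. So the graph formed by all vertices and the $|\pi|$ glued edges has at most $2p(f-1)_+$ components that contain neither $\mathsf u$ nor $\mathsf v$. There are therefore at most $|\pi|+2p(f-1)_+$ summed vertices, each with $m$ possible positions.

Fix the positions. What remains is a graph sum over cells, whose edges carry slices. Add a root $o$ with a single index. Join it to each of $\mathsf u$ and $\mathsf v$ by $2p$ parallel edges, which carry the coordinate vectors of the cells of $u$ and $v$, respectively. These edges enforce the two fixed indices. The $2p$ walks now combine into one closed walk from $o$ that covers every edge.

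Edges other than glued edges are traversed exactly once, so they are not bridges. In the independent case, each glued edge is traversed in only one direction, so there are no bridges at all.

Apply Lemma 3. Each of the $2pf$ flat steps contributes at most $1/m$. A block $\mathfrak b$ contributes at most $2^{|\mathfrak b|}|\mathfrak b|!\,\omega_{\mathfrak b}/m$, where $\omega_{\mathfrak b}=d$ if its edge is a bridge and $\omega_{\mathfrak b}=\lambda$ otherwise. After summing over positions, the term is at most
$$m^{-2p\min(f,1)}\,2^M\prod_{\mathfrak b\in\pi}|\mathfrak b|!\,\omega_{\mathfrak b}.\tag{12}$$

**Step 3: summing the terms.** Mark each $W$-step as *down* if it crosses a bridge away from $o$, *up* if it crosses a bridge toward $o$, and *level* otherwise. There are at most $3^M$ markings. If a marking has $q$ down steps, then it has $q$ up steps and $M'=M-2q$ level steps. In the independent case, $q=0$.

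Contracting all non-bridge edges gives a tree. On this tree, each up step retraces the most recent down step that has not yet been retraced. Thus, given the marking, $\pi$ is determined by its restrictions to the level steps and to the down steps.

For the level steps, use the exponential formula and evaluate the generating function at $x=M/(2R_*)\le1/2$. Summing over partitions $\pi'$ of $[M']$ without singletons,
$$\sum_{\pi'}\prod_{\mathfrak b\in\pi'}\lambda|\mathfrak b|!\le M'!\,x^{-M'}\exp\Big(\frac{\lambda x^2}{1-x}\Big)\le(2R_*)^{M'}e^{M/2}.$$

A bridge block with $t$ down steps has size $2t$, and
$$(2t)!\le4^t(t!)^2\le8^t(t-1)!\,M^{t-1}.$$
Summing over all partitions $\pi''$ of $[q]$, and counting permutations by their cycles, the bridge blocks contribute at most
$$8^q\sum_{\pi''}\prod_{\mathfrak b\in\pi''}d\,(|\mathfrak b|-1)!\,M^{|\mathfrak b|-1}=8^q\prod_{j=0}^{q-1}(d+jM)\le(8R_*^2)^q.$$

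Combining these bounds with (12), the $2^M$ choices of directions and the $3^M$ markings, we obtain
$$\mathbb E|w_{uv}|^{2p}\le m^{-2p\min(f,1)}\big(12\sqrt{8e}\,R_*\big)^M\le m^{-2p\min(f,1)}(600R)^{2pk}.\qquad∎$$

### C.3 The $k$-means step

The accuracy required in the following lemma does not depend on $K$.

**Lemma 5.** *Consider $K$ groups of points with sizes in $[m/\gamma,m]$. Suppose that group $k$ lies within distance $\varepsilon\Delta$ of a point $x_k$, where $\|x_k-x_l\|\ge\Delta>0$ for $k\ne l$ and $\varepsilon\le1/(20\sqrt\gamma)$. Then the groups form the unique partition that minimizes the $k$-means objective.*

*Proof.* Scale so that $\Delta=1$. Take an optimal partition and its $K$ centers. Every point is assigned to a nearest center. Let $n_k$ be the size of group $k$, and let $t_k\le n_k\varepsilon^2$ be its cost about its own mean. Call a center *near* group $k$ if its distance from $x_k$ is at most $1/4$. Each center is near at most one group. We compare the cost of group $k$ in the optimal solution with $t_k$.

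- If no center is near, the cost is at least $n_k/25$. This exceeds $t_k$ by more than $n_k/400\ge m\varepsilon^2$.
- If two or more centers are near, the cost is at least $0\ge t_k-m\varepsilon^2$.
- If exactly one center is near and it lies within $1/8$ of $x_k$, the whole group is assigned to it. The cost is then at least $t_k$.
- If exactly one center is near and it lies farther than $1/8$ from $x_k$, the cost is at least $n_k(1/8-\varepsilon)^2>t_k$.

Since there are $K$ centers, the first case occurs at least as often as the second. The optimal cost is at most $\sum_kt_k$, so every group must fall in the third case. ∎
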